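# Optimal Shrinking-Set Methods for Compact Non-Expansive Mappings, Infinitely Many Accretive Inclusions, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a non-expansive mapping of a real Hilbert space, for instance an average of infinitely many forward-backward mappings with a common fixed point. Assume that a fixed point lies within a known distance $D$ of the starting point. Let $d_k$ be the Kolmogorov widths of the image under $T$ of the ball of radius $5D$ about the starting point. For $0<\varepsilon\le D$, a point with $\|x-Tx\|\le\varepsilon$ is found with
$$\min\Big\{D/\varepsilon,\ \min_{k\ge1}\big(k+\sqrt k\,d_k/\varepsilon\big)\Big\}$$
evaluations of $T$, up to a polylogarithmic factor. The method knows neither the image nor its widths. In infinite dimensions this count is optimal in the worst case up to such a factor, even among randomized methods. Under a bound $d_k\le Rk^{-s}$, the optimal worst-case residual after $n$ evaluations has exactly the order $n^{-\max\{1,\,s+1/2\}}$. Thus compactness improves Halpern's rate $1/n$ precisely when $s>1/2$. One method attains these rates for all $s$ and converges strongly to the nearest solution. Only evaluations of $T$ are counted. An application to capillarity systems on a cube is given.

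**Keywords:** m-accretive mapping; forward-backward mapping; compact non-expansive mapping; shrinking sets; Kolmogorov width; optimal rate; capillarity system

**MSC:** 47H05; 47H09; 47J26; 65Y20

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $P_C$ is the metric projection onto a closed convex set $C$, and $Fix(T)$ is the fixed point set of $T$. Consider the system
$$0\in A_iu+B_iu,\qquad i\in\mathbb N, \tag{1}$$
where $B_i:H\to2^H$ is m-accretive and $A_i:H\to H$ is $\mu_i$-inversely strongly accretive, that is, $\langle A_ix-A_iy,x-y\rangle\ge\mu_i\|A_ix-A_iy\|^2$. When (1) is solvable, its solutions are the fixed points of the non-expansive mapping
$$T=\sum_{i=1}^\infty\omega_i(I+\tau_iB_i)^{-1}(I-\tau_iA_i),\qquad \omega_i>0,\quad\sum_i\omega_i=1,\quad 0<\tau_i\le2\mu_i. \tag{2}$$

In 2019, Wei, Shang and Agarwal [1] studied a shrinking-set algorithm for (1). With fixed weights and step sizes it has the form
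$$\begin{cases}v_n=u_n+k_n(u_n-u_{n-1}),\\ w_n=\alpha_nu_n+\beta_nTv_n+\gamma_ne_n,\\ C_{n+1}=C_n\cap H_n,\\ u_{n+1}\in\{p\in C_{n+1}:\|u_1-p\|^2\le \operatorname{dist}(u_1,C_{n+1})^2+\sigma_{n+1}\},\end{cases}\tag{3}$$
where $H_n$ is a half-space containing the solutions. Their conclusion is strong convergence to $P_{Fix(T)}u_1$, without a rate.

Two features of [1] are left unexploited there. The next iterate may be chosen in many ways, and the capillarity operators in the application have compact resolvents. This suggests a question. *How fast can a well-chosen sequence be when $T$ is compact, if the method sees nothing but values of $T$?*

Compact non-expansive mappings are the setting of Krasnosel'skii's theorem of 1955 on the mid-point iteration [2]. The standard rate estimates, however, make no use of compactness. Halpern's iteration [3],
$$x_{n+1}=\tfrac1{n+2}x_0+\tfrac{n+1}{n+2}Tx_n, \tag{4}$$
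has residual $\|x_n-Tx_n\|=O(1/n)$ [4,5]. Park and Ryu [6] showed that this is optimal for general non-expansive mappings.

Faster convergence is known under other kinds of information. Krylov methods converge superlinearly for invertible compact *linear* perturbations of the identity [7]. In a space of finite dimension $d$, cutting planes need $O(d\log(1/\varepsilon))$ evaluations [8]. In 2026, Bullins, Guzmán, Martínez-Rubio and Molina [9] and Loginov et al. [10] obtained improved first-order rates on small feasible sets that are *known* to the method. Gladin [11] ran a cutting-plane method for convex minimization in a subspace discovered during the computation. His approach is the closest to the one used here. To my knowledge, the optimal rate for nonlinear mappings with an unknown compact range has not been determined.

This paper determines it. Assume $\operatorname{dist}(u_1,Fix(T))\le D$ with $D$ known, and let $K$ be the image under $T$ of the ball of radius $5D$ about $u_1$. The results are as follows.

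1. If the widths of $K$ satisfy $d_k(K)\le Rk^{-s}$ with $R\ge D$, then $O(\min\{D/\varepsilon,(R/\varepsilon)^{2/(2s+1)}\})$ evaluations give residual $\varepsilon\le D$. The method does not know $K$, $R$ or $s$ (Theorem 3).
2. For arbitrary widths, the count in the abstract suffices up to a polylogarithmic factor (Theorem 4).
3. The rates in item 1 can be combined with strong convergence to $P_{Fix(T)}u_1$ (Theorem 5).
4. In infinite dimensions, items 1 and 2 have matching lower bounds, up to that factor in item 2. They hold for randomized methods and for a single forward-backward mapping (Theorem 6 and Corollary 1).
5. A class of capillarity systems on a cube is solved at a rate faster than $1/n$ in dimensions one and two (Theorem 7).

The main difficulty is the following. If the observed values lie within $\gamma$ of a small subspace, discarding the remainders only yields a residual of order $\gamma$. The optimal residual is smaller by a factor $\sqrt n$. The new device is an extrapolation step that makes the remainders telescope. It produces cuts that lie almost exactly in the subspace and lose only $O(\gamma^2)$.

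The other ingredients are borrowed. They are cuts through a barycentre [12] (see [13] for log-concave priors), accuracy certificates [14], recursive regularization [15,16], and the comparison of greedy approximation with widths [17].

**Definition 1.** For $K\subset H$ and $k\ge1$, the (affine) Kolmogorov width is
$$d_k(K)=\inf_E\ \sup_{x\in K}\operatorname{dist}(x,E),$$
where $E$ runs over the affine subspaces of dimension less than $k$. A bounded set is relatively compact exactly when $d_k(K)\to0$.

**Definition 2.** For $\gamma>0$, let $m(K,\gamma)$ be the supremum of the integers $m\ge0$ for which there are $x_0,\dots,x_m\in K$ with
$$\operatorname{dist}\big(x_i,\operatorname{aff}\{x_0,\dots,x_{i-1}\}\big)>\gamma,\qquad1\le i\le m.$$

Neither $d_k$ nor $m$ increases when $K$ is translated, replaced by a subset, or scaled by a factor in $(0,1]$.

**Definition 3.** Fix $\sigma>0$. Let $C$ be a finite intersection of closed half-spaces whose normals lie in a finite-dimensional subspace $W$. Write $\mathcal G(C)$ for the measure of $C\cap W$ under $N(0,\sigma^2I_W)$. If $\mathcal G(C)>0$, write $\operatorname{bar}(C)$ for the mean of this Gaussian conditioned on $C\cap W$. The Gaussian is a product measure, so neither quantity depends on $W$.

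**Lemma 1.** *(see [1,18]) If (1) has a solution, then (2) is non-expansive and $Fix(T)=\bigcap_i(A_i+B_i)^{-1}0$.*

**Lemma 2.** *(see [5,19]) Let $T:H\to H$ be non-expansive and $p\in Fix(T)$. The sequence (4) satisfies $\|x_n-p\|\le\|x_0-p\|$ and $\|x_n-Tx_n\|\le2\|x_0-p\|/(n+1)$. It converges strongly to $P_{Fix(T)}x_0$.*

**Lemma 3.** *(see [20]) Let $T:H\to H$ be non-expansive with $Fix(T)\neq\emptyset$. For $0<\theta<1$, let $z_\theta$ be the fixed point of $(1-\theta)T+\theta a$. Then $\|z_\theta-a\|\le\operatorname{dist}(a,Fix(T))$, and $z_\theta\to P_{Fix(T)}a$ as $\theta\to0$.*

**Lemma 4.** *The following hold in a finite-dimensional Euclidean space.*

*(i) (see [21]) A closed half-space containing the mean of a log-concave probability density has probability at least $1/e$.*

*(ii) (see [22]) For a centred Gaussian vector $\xi$ and vectors $f_1,\dots,f_M$,*
$$\Pr\big(|\langle f_t,\xi\rangle|\le1\text{ for all }t\big)\ge\prod_t\Pr\big(|\langle f_t,\xi\rangle|\le1\big).$$

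*(iii) If $\mathcal G=N(0,\sigma^2I)$ and $S=-S$ is a Borel set, then $\mathcal G(x+S)\ge e^{-\|x\|^2/(2\sigma^2)}\mathcal G(S)$.*

Part (iii) follows by averaging the densities at $x+\xi$ and $x-\xi$. Estimates like the next ones appear in [17]. A short proof is included.

**Lemma 5.** *Let $K\subset H$ be non-empty and bounded, and let $\gamma>0$.*

*(i) If $d_k(K)\le Rk^{-s}$ for all $k$, where $s>0$, then $m(K,\gamma)\le2e(5R/\gamma)^{1/s}$.*

*(ii) If $\gamma\ge4d_k(K)$, then $m(K,\gamma)\le12k\ln(1+2\operatorname{diam}(K)/\gamma)$.*

**Proof.** Take $x_0,\dots,x_m$ as in Definition 2, with $m\ge1$. Let $\kappa_1\ge\dots\ge\kappa_m$ be the singular values of the operator $\mathbb R^m\to H$ with columns $x_i-x_0$, and put $\kappa_i=0$ for $i>m$. Gram–Schmidt orthogonalization and best approximation by operators of rank $k-1$ give
$$\prod_{i=1}^m\kappa_i>\gamma^m,\qquad\sum_{i\ge k}\kappa_i^2\le4m\,d_k(K)^2 .$$

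(i) Taking $k=\lceil i/2\rceil$ gives $\kappa_i\le2^{s+3/2}R\sqrt m\,i^{-s-1/2}$. Since $m!\ge(m/e)^m$, we obtain
$$\gamma<2(2e)^{s+1/2}Rm^{-s}\le5(2e)^sRm^{-s}.$$

(ii) Put $b=\operatorname{diam}(K)/\gamma$, so that $\sum_i\kappa_i^2/\gamma^2\le mb^2$. Use $1+y^2\ge2y$ for the first inequality below. For the second, use concavity of $\ln$ on the first $k$ terms and $\ln(1+y)\le y$ on the others:
$$m\ln2\le\sum_i\ln\Big(1+\frac{\kappa_i^2}{\gamma^2}\Big)\le k\ln\Big(1+\frac{mb^2}k\Big)+\frac m4 .$$
Also $1+mb^2/k\le(1+\frac m{4k})(1+2b)^2$. Hence $m\ln2\le m/2+2k\ln(1+2b)$. The claim follows from $\ln2-\frac12>\frac16$. $\square$

## 2. Shrinking-Set Algorithms and Their Optimal Rates

The following conventions apply in this section unless stated otherwise.

1. $T:H\to H$ is non-expansive. By Lemma 1, this includes (2) when (1) is solvable.
2. A point $u_1$ and a number $D>0$ with $\operatorname{dist}(u_1,Fix(T))\le D$ are given, and $0<\varepsilon\le D$.
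3. $\mathbb B=\{x:\|x-u_1\|\le5D\}$, $K=T(\mathbb B)$ and $\widetilde T=TP_{\mathbb B}$. Thus $\widetilde T$ is non-expansive, has range $K$, and equals $T$ on $\mathbb B$.
4. The cost of a method is its number of evaluations of $T$. The series (2) counts as one evaluation, as it does in one step of (3).
5. The letter $c$ denotes absolute constants, and $c(s)$ denotes constants depending only on $s$.

### 2.1. A Shrinking-Set Algorithm with Extrapolation

The first algorithm halves the distance to the fixed point of a contraction. Its cost depends only logarithmically on the contraction gap $\theta$. It is written for the starting point $0$; other starting points are handled by translation.

**Theorem 1.** *Let $0<\theta<1$, $r>0$ and $q\in\mathbb N$. Let $U:H\to H$ be $(1-\theta)$-Lipschitz, with fixed point $z$ satisfying $\|z\|\le r$. Put*
$$\gamma=\frac{r\sqrt\theta}5,\quad\sigma=\frac r{\sqrt q},\quad L=\Big\lceil\log_2\Big(2+\frac{90}{\sqrt{\theta q}}\Big)\Big\rceil,\quad M=3Lq,\quad\lambda_j=\frac{2^{-j}}{1-2^{-L}} .$$
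*Start with the affine subspace $E=\{U(0)\}$ and with $C_1=H$. For $t=1,\dots,M$, perform the round*
$$\begin{cases}g_t=\operatorname{bar}(C_t),\\ e_t=(g_t-P_Eg_t)/\|g_t-P_Eg_t\|\quad(e_t=0\text{ if }g_t\in E),\\ w_{t,1}=2^{1-L}\gamma e_t,\\ v_{t,j}=P_Eg_t+w_{t,j},\quad b_{t,j}=Uv_{t,j}-P_EUv_{t,j},\quad w_{t,j+1}=2b_{t,j}\quad(1\le j\le L),\\ h_t=\sum_{j=1}^L\lambda_j(v_{t,j}-Uv_{t,j}),\\ C_{t+1}=\{x\in C_t:\langle h_t,g_t-x\rangle\ge0\},\end{cases}\tag{5}$$
*subject to the following rules.*

*(a) As soon as some $\|b_{t,j}\|>\gamma$, replace $E$ by $\operatorname{aff}(E\cup\{Uv_{t,j}\})$. If now $\dim E>q$, report failure. Otherwise begin round $t$ again.*

*(b) If a completed round has $h_t=0$, perform no further rounds.*

*(c) For each completed round define the affine function*
$$\psi_t(x)=\sum_{j=1}^L\lambda_j\big(\|v_{t,j}-x\|^2-\|Uv_{t,j}-x\|^2\big).$$
*Choose a probability vector $(\alpha_t)$ minimizing $\max_{\|x\|\le r}\sum_t\alpha_t\psi_t(x)$, and return $a'=\sum_{t,j}\alpha_t\lambda_jv_{t,j}$.*

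*The algorithm evaluates $U$ at most $6qL^2$ times. It can fail only if $m(U(H),\gamma)>q$. If it does not fail, then $\|a'-z\|\le r/2$.*

**Proof.** There are five steps.

Step 1. *The algorithm is well defined, and the claims on cost and failure hold.*

If $\mathcal G(C_t)>0$ and $h_t\ne0$, apply Lemma 4(i) to both sides of the cut. This gives
$$e^{-1}\mathcal G(C_t)\le\mathcal G(C_{t+1})\le(1-e^{-1})\mathcal G(C_t). \tag{6}$$
Hence all the barycentres exist. At most $M$ rounds are completed and at most $q+1$ are interrupted. The cost is therefore at most $1+L(M+q+1)\le6qL^2$.

Each interruption adjoins a value of $U$ at distance more than $\gamma$ from $E$. So failure implies $m(U(H),\gamma)\ge q+1$.

From now on assume that there is no failure. Let $V$ be the direction space of the final $E$, so that $\dim V\le q$.

Step 2. *For each completed round, $h_t=h_t'+h_t''$ with $h_t'\in V$ and $\|h_t''\|\le2^{2-L}\gamma$, and*
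$$\psi_t(x)\le4\gamma^2-\|h_t'\|^2+2\langle h_t,g_t-x\rangle,\qquad x\in H. \tag{7}$$

Let $E$ be the subspace used in this round. Omit the index $t$ and write $\hat g=P_Eg$. Set
$$h'=\sum_j\lambda_j(\hat g-P_EUv_j),\qquad h''=\sum_j\lambda_j(w_j-b_j).$$
The vector $h'$ is parallel to $E$, so it lies in $V$ and is orthogonal to $g-\hat g$. Since $\lambda_{j+1}w_{j+1}=\lambda_jb_j$, the second sum telescopes:
$$h''=\frac{\gamma e-b_L}{2^L-1}.$$
As $\|b_L\|\le\gamma$, it follows that $\|h''\|\le2^{2-L}\gamma$ and
$$\langle h,g-\hat g\rangle=\langle h'',g-\hat g\rangle\ge0 .$$

Next, $\|v_j-\hat g\|=\|w_j\|\le2\gamma$ and $\|Uv_j-\hat g\|\ge\|P_EUv_j-\hat g\|$. Since $\sum_j\lambda_j=1$, convexity gives $\psi(\hat g)\le4\gamma^2-\|h'\|^2$. The gradient of $\psi$ is $-2h$, so
$$\psi(x)=\psi(\hat g)-2\langle h,g-\hat g\rangle+2\langle h,g-x\rangle .$$
This proves (7).

Step 3. *Put $f_t=2h_t/(\gamma^2+\|h_t'\|^2)$ and $S=\{\xi:|\langle f_t,\xi\rangle|\le1\text{ for all }t\}$. Then $\mathcal G(S)\ge2^{-Lq}(0.95)^M$.*

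Work in a finite-dimensional space $W$ containing $V$ and all $h_t$. Let $\mathcal G'$ be the centred Gaussian on $W$ with covariance $4^{-L}\sigma^2I$ on $V$ and $\sigma^2I$ on $W\ominus V$. Comparing densities gives $\mathcal G\ge2^{-Lq}\mathcal G'$.

By Step 2, $f_t$ is the sum of a vector of $V$ of norm at most $1/\gamma$ and a vector of norm at most $2^{3-L}/\gamma$. Under $\mathcal G'$, the standard deviation of $\langle f_t,\xi\rangle$ is thus at most
$$9\cdot2^{-L}\frac\sigma\gamma=\frac{45\cdot2^{-L}}{\sqrt{\theta q}}\le\frac12 .$$
A standard normal variable lies in $[-2,2]$ with probability greater than $0.95$. Lemma 4(ii) now gives $\mathcal G'(S)\ge(0.95)^M$.

Step 4. *If $\|x\|\le r$, then $\min_t\psi_t(x)\le5\gamma^2$.*

If some $h_t=0$, this follows from (7). Otherwise all $M$ rounds are completed. Suppose that $\psi_t(x)>5\gamma^2$ for every $t$. By (7), $\langle f_t,g_t-x\rangle>1$ for every $t$, and hence $x+S\subset C_{M+1}$. Enlarge $W$ to contain $x$. Then (6), Lemma 4(iii) and Step 3 yield
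$$(1-e^{-1})^M\ge\mathcal G(x+S)\ge e^{-q/2}\,2^{-Lq}(0.95)^M .$$
Since $0.95/(1-e^{-1})>3/2$, this implies $3Lq\ln(3/2)\le(\tfrac12+\ln2)Lq$. That is false, because $3\ln(3/2)>1.21$ and $\frac12+\ln2<1.2$.

Step 5. *$\|a'-z\|\le r/2$.*

The functions $\psi_t$ are affine and depend only on a finite-dimensional projection of $x$. By Step 4 and the minimax theorem, the vector chosen in (c) satisfies $\sum_t\alpha_t\psi_t(x)\le5\gamma^2$ whenever $\|x\|\le r$. For every $v\in H$,
$$\|v-z\|^2-\|Uv-z\|^2\ge\theta\|v-z\|^2 .$$
Therefore
$$\theta\|a'-z\|^2\le\theta\sum_{t,j}\alpha_t\lambda_j\|v_{t,j}-z\|^2\le\sum_t\alpha_t\psi_t(z)\le5\gamma^2=\frac{\theta r^2}5 .\qquad\square$$

**Remark 1.** The inequality $\psi_t\ge0$ is an average of the usual shrinking-projection constraints $\|Uv-x\|\le\|v-x\|$. Still, (5) is not an instance of (3). Its cuts pass through the barycentre, and its sets need not contain $z$. Their purpose is to produce the certificate in Step 4.

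**Remark 2.** The algorithm needs no basis of $H$. Apart from linear combinations and inner products, it requires finite-dimensional Gaussian barycentres and one finite-dimensional convex program. No claim is made about the arithmetic cost of these operations.

### 2.2. Rates for Non-Expansive Mappings

**Theorem 2.** *Let $F:H\to H$ be non-expansive with $\operatorname{dist}(a,Fix(F))\le D$. Let $N\ge1$ and $J\ge0$ be integers, and put*
$$\rho=2^{-J}D,\qquad r_l=2^l\rho,\qquad\theta_l=3^{-l}/N,\qquad q_l=\lceil N/l^4\rceil .$$
*Denote by $\mathcal P(F,N,J)$ the algorithm*
$$\begin{cases}F_{J+1}=F,\quad a_J=a,\\ \text{for }l=J,\dots,1:\\ \qquad F_l=(1-\theta_l)F_{l+1}+\theta_la_l,\\ \qquad a_{l-1}=\text{output of Theorem 1 for }F_l\text{ from }a_l,\text{ with parameters }\theta_l,r_l,q_l,\\ x=\text{the }N\text{-th iterate of (4) for }F_1\text{ from }a_0 .\end{cases}\tag{8}$$
*It fails if one of the calls to Theorem 1 fails. It evaluates $F$ at most $c(N+J^3)$ times. If it does not fail, then*
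$$\|x-a\|\le3D,\qquad\|x-Fx\|\le16\rho/N .$$
*It does not fail if*
$$m\Big(F(H),\ \Big(\frac43\Big)^{l/2}\frac{\rho}{5\sqrt N}\Big)\le\frac N{l^4}\qquad(1\le l\le J). \tag{9}$$
*In particular, it never fails when $J=0$.*

**Proof.** Step 1. *Cost and failure.*

An evaluation of $F_l$ takes one evaluation of $F$. Since $\theta_lq_l\ge3^{-l}l^{-4}$, the number $L$ at level $l$ is at most $cl$. The total cost is at most
$$N+c\sum_{l=1}^J\Big(\frac N{l^4}+1\Big)l^2\le c(N+J^3).$$
The set $F_l(H)$ is a translate of $F(H)$ scaled by a factor less than one. The threshold at level $l$ is $r_l\sqrt{\theta_l}/5=(4/3)^{l/2}\rho/(5\sqrt N)$. Hence (9) excludes failure.

Step 2. *If there is no failure, then $\operatorname{dist}(a_l,Fix(F_{l+1}))\le r_l$ and $\|x-a_l\|\le3r_l$ for $0\le l\le J$.*

The first inequality holds for $l=J$. Assume it for some $l\ge1$. By Lemma 3, the fixed point $z_l$ of $F_l$ satisfies $\|z_l-a_l\|\le r_l$. Theorem 1 therefore applies and gives $\|a_{l-1}-z_l\|\le r_{l-1}$. This proves the first inequality by downward induction. It also shows that $\|a_{l-1}-a_l\|\le\frac32r_l$.

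Lemma 2 gives $\|x-a_0\|\le2\rho$. Upward induction gives $\|x-a_l\|\le3r_{l-1}+\frac32r_l=3r_l$.

Step 3. *The residual.*

By Lemma 2, $\|x-F_1x\|\le2\rho/N$. The identity $x-F_lx=(1-\theta_l)(x-F_{l+1}x)+\theta_l(x-a_l)$ and Step 2 give
$$(1-\theta_l)\|x-F_{l+1}x\|\le\|x-F_lx\|+3(2/3)^l\rho/N .$$
Since $\prod_l(1-\theta_l)\ge1-\sum_l\theta_l\ge\frac12$, we conclude that $\|x-Fx\|\le2(2+6)\rho/N$. $\square$

**Theorem 3.** *There is a deterministic method which, given only $u_1$, $D$, $\varepsilon$ and access to values of $T$, returns a point $x$ with $\|x-u_1\|\le3D$ and $\|x-Tx\|\le\varepsilon$. Its cost is always at most $cD/\varepsilon$. If $d_k(K)\le Rk^{-s}$ for all $k$, where $s>0$ and $R\ge D$, its cost is also at most*
$$c(s)\,(R/\varepsilon)^{2/(2s+1)} .$$

**Proof.** Let $\ell$ be the least integer with $\eta:=2^{-\ell}D\le\varepsilon/16$. Starting from $a=u_1$, run $\mathcal P(\widetilde T,2^i,\ell-i)$ for $i=0,1,\dots,\ell$. Stop at the first index $i^*$ without failure. It exists, because $i=\ell$ corresponds to $J=0$.

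In every run $\rho/N=\eta$. By Theorem 2 the output satisfies $\|x-u_1\|\le3D$, so $\widetilde Tx=Tx$ and $\|x-Tx\|\le\varepsilon$. The total cost is at most
$$c(2^{i^*}+\ell^4)\le c\,2^\ell\le cD/\varepsilon .$$

Now assume the bound on the widths. As $\rho=N\eta$, Lemma 5(i) bounds the left side of (9) by
$$2e\Big(\frac{25R}{\sqrt N\,\eta}\Big)^{1/s}\Big(\frac34\Big)^{l/(2s)} .$$
Since $\sup_l l^4(3/4)^{l/(2s)}<\infty$, condition (9) holds whenever $N\ge c(s)(R/\eta)^{2/(2s+1)}$. Thus $2^{i^*}\le c(s)(R/\varepsilon)^{2/(2s+1)}$. The term $\ell^4$ obeys the same bound because $R\ge D$. $\square$

For a sequence $\delta=(\delta_k)_{k\ge1}$ of non-negative numbers, define
$$\Lambda(\delta,\varepsilon)=\min\Big\{\frac D\varepsilon,\ \min_{k\ge1}\Big(k+\frac{\sqrt k\,\delta_k}\varepsilon\Big)\Big\}. \tag{10}$$
The next theorem assumes nothing about the widths, not even that they tend to zero.

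**Theorem 4.** *There is a deterministic method which, given only $u_1$, $D$, $\varepsilon$ and access to values of $T$, returns a point $y$ with $\|y-Ty\|\le\varepsilon$ at a cost of at most*
$$c\,\Lambda\big((d_k(K))_k,\varepsilon\big)\,\ln^9(2D/\varepsilon).$$

**Proof.** Let $\ell$ be the least integer with $\eta:=2^{-\ell}D\le\varepsilon/24$, so that $\ell\ge5$. Put $p=P_{Fix(T)}u_1$.

Step 1. *Auxiliary mappings.*

For $j\ge0$ and $x\in H$, let $\nu=\ell2^j$ and
$$y_0=x,\qquad y_{t+1}=2^{-j}x+(1-2^{-j})\widetilde Ty_t,\qquad T^{(j)}x=\widetilde Ty_\nu .$$
By induction, each $y_t$ is a non-expansive function of $x$ that fixes $p$. So $T^{(j)}$ is non-expansive, fixes $p$, and takes values in $K$. Moreover,
$$\|y_{\nu+1}-y_\nu\|\le(1-2^{-j})^\nu\|y_1-y_0\|\le2^{-\ell}\|x-\widetilde Tx\|,$$
and $y_{\nu+1}-\widetilde Ty_\nu=2^{-j}(x-T^{(j)}x)$. Hence
$$\|y_\nu-\widetilde Ty_\nu\|\le2^{-\ell}\|x-\widetilde Tx\|+2^{-j}\|x-T^{(j)}x\| . \tag{11}$$

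Step 2. *The method and its accuracy.*

Go through the pairs $i,j\ge0$ with $i+j\le\ell$ in order of increasing $i+j$. For each pair run $\mathcal P(T^{(j)},2^i,\ell-i-j)$ from $u_1$. Pairs with $i+j=\ell$ never fail. Let $x$ be the first output obtained, and return the corresponding $y=y_\nu$.

Theorem 2 gives $\|x-p\|\le4D$ and $\|x-T^{(j)}x\|\le16\cdot2^j\eta$. Thus $\|x-\widetilde Tx\|\le8D$ and $\|y-p\|\le4D$. In particular $y\in\mathbb B$, and (11) gives $\|y-Ty\|\le24\eta\le\varepsilon$.

Step 3. *The cost.*

The pair $(i,j)$ costs at most $c\ell2^j(2^i+\ell^3)$. All pairs with $i+j\le t$, where $t\le\ell$, together cost at most $c\ell^42^t$.

Fix $k$. For the pair $(i,j)$, every threshold $\gamma$ in (9) is at least $2^{j+i/2}\eta/5$. Since $\operatorname{diam}K\le10D$,
$$\ln(1+2\operatorname{diam}(K)/\gamma)\le\ln(1+100\cdot2^\ell)\le2\ell .$$
By Lemma 5(ii), condition (9) holds if
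$$2^i\ge24k\ell^5\qquad\text{and}\qquad2^{j+i/2}\eta\ge20\,d_k(K).$$
Take the least such $i$, and then the least such $j\ge0$. They satisfy
$$2^{i+j}\le2^i+40\cdot2^{i/2}d_k(K)/\eta\le c\ell^5\big(k+\sqrt k\,d_k(K)/\varepsilon\big).$$
The search therefore stops at a level $t\le\min\{\ell,i+j\}$. As $k$ was arbitrary and $2^\ell\le48D/\varepsilon$, the theorem follows. $\square$

The next result recovers the strong convergence of (3), now with a rate.

**Theorem 5.** *There is a deterministic method, using only $u_1$, $D$ and values of $T$, whose output $x^{(n)}$ after $n$ evaluations has the following properties.*

*(i) $x^{(n)}\to P_{Fix(T)}u_1$ strongly, and $\|x^{(n)}-Tx^{(n)}\|\le cD/n$.*

*(ii) If $d_k(K)\le Rk^{-s}$ for all $k$, with $s>1/2$, then $\|x^{(n)}-Tx^{(n)}\|=O(n^{-s-1/2})$. The implied constant depends only on $s$, $R$ and $D$.*

**Proof.** Step 1. *The method.*

It runs in stages $\ell=1,2,\dots$. At stage $\ell$ put
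$$\theta=2^{-\ell},\qquad h=\lceil\sqrt\ell\,\rceil,\qquad D'=2^{-h}D,\qquad U=(1-\theta)\widetilde T+\theta u_1 .$$
By Lemma 3, the fixed point $z_\theta$ of $U$ lies within $D$ of $u_1$. It is therefore also the fixed point of $(1-\theta)T+\theta u_1$.

Starting from $u_1$, apply Theorem 1 to $U$ successively with $r=D,D/2,\dots,2D'$. Each time, try $q=1,2,4,\dots$ until there is no failure. This gives a point $a$ with $\|a-z_\theta\|\le D'$. Then apply Theorem 3 to $U$, with starting point $a$, distance bound $D'$ and tolerance $\theta D\le D'$. Call the result $x_\ell$.

If this attempt is unfinished after $2^\ell$ evaluations, abandon it. In that case let $x_\ell$ be the $2^\ell$-th iterate of (4) for $T$ from $u_1$.

Let $x^{(n)}$ be the last $x_\ell$ available after $n$ evaluations, or $u_1$ if there is none.

Step 2. *Proof of (i).*

A finished attempt gives $\|x_\ell-z_\theta\|\le4D'$, and hence $\|x_\ell-u_1\|\le3D$. It follows that
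$$(1-\theta)\|x_\ell-Tx_\ell\|\le\|x_\ell-Ux_\ell\|+\theta\|x_\ell-u_1\|\le4\theta D .$$
Together with Lemma 2, this shows that at every stage
$$\|x_\ell-Tx_\ell\|\le8\cdot2^{-\ell}D. \tag{12}$$
Stage $\ell$ costs at most $2^{\ell+1}$, which gives the bound $cD/n$. Since $D'\to0$, Lemmas 2 and 3 show that both kinds of output tend to $P_{Fix(T)}u_1$.

Step 3. *Proof of (ii).*

We may assume $R\ge D$. In the first $h$ applications of Theorem 1 we have $\gamma\ge2^{-h-\ell/2}D/5$ and $L\le c\ell$. By Lemma 5(i), they cost $O(\ell^32^{(h+\ell/2)/s})$ in total. This is $O(2^{2\ell/(2s+1)})$, since $1/(2s)<2/(2s+1)$ for $s>1/2$.

The call to Theorem 3 also costs $O(2^{2\ell/(2s+1)})$. As $2/(2s+1)<1$, no attempt is abandoned once $\ell$ exceeds a bound depending only on $s$ and $R/D$. The first $\ell+1$ stages thus cost $O(2^{2\ell/(2s+1)})$, and (12) completes the proof. $\square$

### 2.3. Optimality

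A *method with $n$ evaluations* chooses queries $x_1,\dots,x_n$ and an output $x_{n+1}$. Each is a measurable function of a random seed and of the values received earlier. The points may lie anywhere in $H$.

The proof below adapts the shift example of [6] and the resisting-oracle arguments of [23,24]. Here the shift is confined to a simplex with small widths.

**Theorem 6.** *Let $H$ be infinite-dimensional, let $\delta_k\ge0$ for $k\ge1$, and suppose that $n+2<\Lambda(\delta,\varepsilon)/5$. For every method with $n$ evaluations there are an m-accretive $B$ and a $1$-inversely strongly accretive $A$ such that $T=(I+B)^{-1}(I-A)$ satisfies*
$$\operatorname{dist}(u_1,Fix(T))\le D,\qquad d_k(T(H))\le\delta_k\quad(k\ge1),$$
*and $\|x_{n+1}-Tx_{n+1}\|>\varepsilon$ with probability at least $1/2$.*

**Proof.** Translate so that $u_1=0$. Put
$$m=n+2,\qquad\beta=m^{-1/2}\min\Big\{D,\ \min_{k\le m}\sqrt k\,\delta_k\Big\},\qquad\zeta=\frac\beta{6m}.$$
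The hypothesis and (10) give $\beta\sqrt m>4m\varepsilon$.

Step 1. *The mapping.*

Let $e_1,\dots,e_m$ be orthonormal vectors, to be chosen in Step 3. Put $y_j=\beta(e_1+\dots+e_j)$, with $y_0=0$, and
$$\Delta_t=\operatorname{conv}\{y_0,\dots,y_t\}=\Big\{\sum_{j\le t}v_je_j:\ \beta\ge v_1\ge\dots\ge v_t\ge0\Big\}.$$
Define
$$Q_tx=P_{\Delta_t}\Big(x-\zeta\sum_{j\le t}e_j\Big),\qquad S\Big(\sum_{j\le m}v_je_j\Big)=\beta e_1+\sum_{j<m}v_je_{j+1}.$$
Write $\Delta=\Delta_m$ and $Q=Q_m$. The mapping $S$ is a non-expansive self-mapping of $\Delta$, and $S(\Delta_{t-1})\subset\Delta_t$.

Let $A=\frac12(I-SQ)$ and $B=N_\Delta+\zeta\sum_je_j$, where $N_\Delta$ is the normal cone. Then $A$ is $1$-inversely strongly accretive, $B$ is m-accretive, and $(I+B)^{-1}=Q$. Hence
$$Tx=Q\big(\tfrac12(x+SQx)\big).$$

Step 2. *The mapping belongs to the required class.*

We have $T(H)\subset\Delta$. By Brouwer's theorem, $T$ has a fixed point in $\Delta$, and its norm is at most $\beta\sqrt m\le D$.

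For $k\le m$, divide $y_0,\dots,y_m$ into $k$ consecutive groups with at most $\lfloor m/k\rfloor+1$ members each. Select one vertex from each group. Every vertex, and hence every point of $\Delta$, lies within $\beta\sqrt{m/k}\le\delta_k$ of the affine hull of the selected vertices. For $k>m$ we have $d_k(\Delta)=0$.

Step 3. *Choice of the vectors.*

If $\langle x,e_j\rangle\le\zeta$ for all $j>t$, then $Qx=Q_tx$. Indeed, the corresponding coordinates of the point being projected are non-positive. Setting $v_j=0$ for $j>t$ therefore preserves feasibility and does not increase the distance. Applying this twice gives
$$Tx=T_tx:=Q_t\big(\tfrac12(x+SQ_{t-1}x)\big)\quad\text{whenever }\langle x,e_j\rangle\le\zeta\text{ for all }j\ge t. \tag{13}$$
The mapping $T_t$ depends only on $e_1,\dots,e_t$.

Suppose that $e_1,\dots,e_{t-1}$ have been chosen. If $t\le n+1$, let $x_t$ be the random point that the method produces from the answers $T_1x_1,\dots,T_{t-1}x_{t-1}$. Take an infinite orthonormal sequence orthogonal to $e_1,\dots,e_{t-1}$. It converges weakly to zero. By dominated convergence, one of its members $e_t$ satisfies
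$$\Pr\Big(\max_{i\le\min\{t,n+1\}}\langle x_i,e_t\rangle>\zeta\Big)\le\frac1{2m}.$$
This defines non-random vectors $e_1,\dots,e_m$.

With probability at least $1/2$, (13) gives $Tx_t=T_tx_t$ for all $t\le n+1$. On this event, $x_1,\dots,x_{n+1}$ is the actual run of the method on $T$, and $y:=Tx_{n+1}$ belongs to $\Delta_{m-1}$.

Step 4. *The residual on this event.*

Since $\langle y,e_m\rangle=0$, we have $\langle Sy-y,\sum_je_j\rangle=\beta$. So $\|Sy-y\|\ge\beta/\sqrt m$.

For $v\in\Delta$ we have $\|Qv-v\|\le\zeta\sqrt m$. Using this twice gives $\|Ty-\frac12(y+Sy)\|\le\frac32\zeta\sqrt m$. Consequently
$$\|x_{n+1}-Tx_{n+1}\|\ge\|y-Ty\|\ge\frac\beta{2\sqrt m}-\frac32\zeta\sqrt m=\frac\beta{4\sqrt m}>\varepsilon .\qquad\square$$

Theorems 4 and 6 identify (10) as the worst-case cost in infinite dimensions, up to a polylogarithmic factor. For power decay that factor disappears.

**Corollary 1.** *Let $H$ be infinite-dimensional, $s>0$ and $R\ge D$. Consider the non-expansive mappings with $\operatorname{dist}(u_1,Fix(T))\le D$ and $d_k(K)\le Rk^{-s}$ for all $k$. Up to factors depending only on $s$, the least residual that can be guaranteed on this class with $n\ge1$ evaluations is*
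$$\min\Big\{\frac Dn,\ \frac R{n^{s+1/2}}\Big\}.$$
*This holds both for deterministic methods and for randomized methods required to succeed with probability greater than $1/2$.*

**Proof.** The upper bound follows from Theorem 3. When the resulting tolerance would exceed $D$, use $\|u_1-Tu_1\|\le2D$ instead.

For the lower bound, take $\delta_k=Rk^{-s}$ and $k_*=(R/\varepsilon)^{2/(2s+1)}$. If $s\le1/2$, then $\sqrt k\,\delta_k\ge D$ for all $k$. If $s>1/2$, then $\sqrt k\,\delta_k/\varepsilon\ge k_*$ for $k\le k_*$. In both cases $\Lambda(\delta,\varepsilon)\ge\min\{D/\varepsilon,k_*\}$. Now apply Theorem 6. $\square$

**Remark 3.** The gain over $1/n$ requires coefficients that depend on the observed values. Suppose that each new point is an affine combination of earlier points and values, with coefficients prescribed in advance. This covers the explicit Mann, Halpern and inertial iterations with prescribed parameters.

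Take a plane through $u_1$ and a point $p$ in it at distance $D$ from $u_1$. Let $T$ be the projection onto the plane followed by a rotation about $p$, written as multiplication by a complex number $\omega$ with $|\omega|=1$. After $n$ evaluations the residual is $D|(1-\omega)\pi(\omega)|$, where $\pi$ is a fixed polynomial of degree at most $n$ with $\pi(1)=1$. Bernstein's inequality makes this at least $D/(n+1)$ for some $\omega$, although $T$ has rank two.

## 3. Applications

### 3.1. The Capillarity Operators

Let $\Omega=(0,1)^d$ and $H=L^2(\Omega)$. Assume $2\le p_i\le p<\infty$, $\lambda_i\ge0$ and $q_i,r_i\ge1$. Define
$$\Phi_i(u)=\int_\Omega\Big[\frac{|\nabla u|^{p_i}+\sqrt{1+|\nabla u|^{2p_i}}}{p_i}+\lambda_i\Big(\frac{|u|^{q_i}}{q_i}+\frac{|u|^{r_i}}{r_i}\Big)\Big]dx$$
on $W^{1,p_i}(\Omega)$, and put $\Phi_i=+\infty$ elsewhere. This functional is proper, convex, lower semicontinuous and minimal at $0$. Hence $B_i=\partial\Phi_i$ is m-accretive and $0\in B_i0$.

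With these $B_i$, system (1) is the variational form of
$$-\operatorname{div}\Big[\Big(1+\frac{|\nabla u|^{p_i}}{\sqrt{1+|\nabla u|^{2p_i}}}\Big)|\nabla u|^{p_i-2}\nabla u\Big]+\lambda_i\big(|u|^{q_i-2}u+|u|^{r_i-2}u\big)+A_iu=0,\quad i\in\mathbb N, \tag{14}$$
with zero flux on $\partial\Omega$. The case $A_iu=u-f_i$ is considered in [1]. Here $A_i$ may be any inversely strongly accretive mapping of $L^2(\Omega)$. It need not be local or a gradient.

### 3.2. A Rate for Capillarity Systems

**Theorem 7.** *In the setting of Section 3.1, suppose that (14) has a common solution. Let $T$ be given by (2), with $\inf_i\tau_i>0$ and $\sup_i\tau_i\|A_i0\|<\infty$. Put $p'=p/(p-1)$ and assume $p'>d/2$. Then the sequence of Theorem 5 converges in $L^2(\Omega)$ to the solution nearest to $u_1$, and*
$$\|x^{(n)}-Tx^{(n)}\|=O\big(n^{-1/2-p'/d}\big).$$
*The condition $p'>d/2$ holds for every $p\ge2$ when $d\le2$, and for $2\le p<3$ when $d=3$.*

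**Proof.** By Lemma 1 and Theorem 5, it suffices to show that $d_k(K)=O(k^{-p'/d})$. We use the classical method of difference quotients. All constants below are independent of $i$ and of $x\in\mathbb B$.

Put $f=(I-\tau_iA_i)x$, $v=(I+\tau_iB_i)^{-1}f$ and $\xi=(f-v)/\tau_i$. By the hypotheses, $f$, $v$ and $\xi$ are uniformly bounded in $L^2$.

Extend them by even reflection to the torus $(\mathbb R/2\mathbb Z)^d$, and define $\Phi_i$ there by the same formula. The minimizer of $\tau_i\Phi_i+\frac12\|\cdot-f\|^2$ on the torus is unique. It is therefore even in each variable and equals the extension of $v$. So $\xi\in\partial\Phi_i(v)$ on the torus, and the same holds for all translates of the pair $(v,\xi)$.

Write $\mathsf D_hv=v(\cdot+h)-v$. Clarkson's inequality for the term $|\nabla u|^{p_i}$, convexity of the other terms, and Hölder's inequality give a constant $c_0=c_0(p,d)>0$ with
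$$c_0\|\nabla\mathsf D_hv\|_2^{p_i}\le\langle\mathsf D_h\xi,\mathsf D_hv\rangle=\langle\xi,\mathsf D_{-h}\mathsf D_hv\rangle\le\|\xi\|_2\,|h|\,\|\nabla\mathsf D_hv\|_2 .$$
Hence $\|\nabla\mathsf D_hv\|_2=O(|h|^{1/(p-1)})$ for $h\in[-1,1]^d$.

Let $M\in\mathbb N$. For a frequency $\nu\in\mathbb Z^d$ with $|\nu|_\infty\ge M$, the mean of $|e^{\mathrm i\pi\nu\cdot h}-1|^2$ over $h\in[-1/M,1/M]^d$ is at least $2-2/\pi$. Parseval's identity then shows that $v$ lies within $O(M^{-p'})$ of the trigonometric polynomials with frequencies $|\nu|_\infty<M$.

This space has dimension at most $(2M)^d$ and is the same for every $i$. The estimate therefore passes to the average $Tx$, which proves the claim. $\square$

**Remark 4.** Theorem 7 uses the capillarity structure only to bound the widths, and the method is given neither that bound nor the trigonometric basis. The optimality in Corollary 1 concerns the whole class of mappings with given widths. It is not claimed for (14), where uniform accretivity or a gradient structure may allow faster specialized methods.
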